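# Group Selection Without Extra Measurements: Sharp Thresholds for Group-Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vector with $s$ active groups of size $d$, out of $N$ groups, can be computed from $sd$ linear measurements if the active groups are known. This paper determines when identifying them costs no further measurement. For Gaussian measurements and an arbitrary fixed signal, we analyze the simplest homotopy on the 0-1 weighted group model, which frees one group at a time and coincides with group orthogonal matching pursuit. It recovers the signal from exactly $sd$ measurements once $d\ge(1+\epsilon)\gamma_*\ln N$, where $\gamma_*=2/(1-\ln 2)\approx 6.52$, although every set of $s$ groups then fits the data perfectly. This is one case of a non-asymptotic condition that covers all group sizes and tolerates noise. With unlimited computation, we prove that $sd$ measurements suffice above $d=2\ln N$ and not below it. We also prove a low-degree lower bound which, under the corresponding hardness hypothesis, makes $\gamma_*$ optimal for polynomial-time methods.**

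***Index Terms*—Group sparse, support identification, homotopy, phase transition, low-degree lower bound.**

## I. Introduction

Many high-dimensional signals are sparse at the level of groups of features, and the main reason to model this structure is to reduce the amount of data required. Suppose that $x^\dagger\in\mathbb R^{Nd}$ has $N$ disjoint groups of size $d$, of which $s$ are non-zero. Given $m$ measurements $b=Ax^\dagger$, the standard model is

$$\min_x\ f(x)=\tfrac12\|Ax-b\|^2\quad\text{s.t.}\quad\|x\|_{2,0}\le s,\tag{1}$$

where $\|x\|_{2,0}$ is the number of non-zero groups.

Jiang, Huang, Chen and Zhu [1] treat (1) through the Lagrangian

$$f(x)+\lambda\sum_{i=1}^N w_i\|x_i\|,\qquad w\in\{0,1\}^N.\tag{2}$$

A support identification strategy decides which weights vanish, and a homotopy increases their number. Their phase diagrams record the ratio $sd/m$ at which recovery succeeds. An oracle that knows the support reaches the ratio 1. Their theory guarantees a stationary point, but it does not say how close any strategy can come to the oracle. We first review what is known for Gaussian $A$ and a fixed signal.

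The usual convex relaxation is the group LASSO [2], whose threshold is known exactly [3]; see also [4]. For large groups the threshold approaches $m=(2-s/N)sd$ [5]. Hence a factor of two is lost on sparse signals, however large the groups are.

Non-convex methods do better. The closest earlier result is due to Donoho, Johnstone and Montanari [5]. They showed by state evolution that message passing with James–Stein shrinkage approaches the ratio 1 when first $N\to\infty$ with $s/N$ fixed, and then $d\to\infty$. Its surplus $m-sd$ is of order $N$. For fixed $d$ and strong undersampling, message passing does not improve on the group LASSO [6]. Spatial coupling also approaches the oracle ratio, but it requires a specially designed matrix [7].

Greedy and exchange methods, such as group orthogonal matching pursuit (GOMP) and splicing, have been analyzed under coherence or restricted eigenvalue conditions [8], [9], [10]. These conditions fail near $m=sd$. For $d=1$, matching pursuit succeeds with $O(s\ln N)$ measurements [11], and the constant 2 was obtained in [12] under conditions on the signal.

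Two questions remain. **Can an efficient strategy match the oracle exactly?** If so, **how large must the groups be?**

Our contributions are the following.

(i) We prove that a nested homotopy for (2) succeeds when $m\ge sd$, $m/s$ is large, and

$$\frac ms-d\ln\Big(1+\frac m{sd}\Big)\ \ge\ (2+\epsilon)\ln\frac N{m-sd+1}.$$

In particular, $sd+\lfloor Ne^{-d/7}\rfloor$ measurements suffice for large $d$, and exactly $sd$ suffice when $d\ge(1+\epsilon)\gamma_*\ln N$. In the noiseless case, nothing is assumed about the magnitudes of the groups.

(ii) We prove that $d=2\ln N$ is the sharp threshold for recovery from $sd$ measurements by arbitrary decoders.

(iii) We prove a low-degree lower bound that matches the constant $\gamma_*$. When $s=N^{o(1)}$, it also matches the leading order of (i) for smaller groups.

TABLE I. Least $m$ for $d=\gamma\ln N$ and $\ln N\ll s\le N/2$. Starred entries assume Hypothesis 1, and $c>0$ depends on $\gamma$.

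| Group size | Any decoder | Polynomial time |
|---|---|---|
| $0<\gamma<2$ | $sd+1$ | more than $sd+\min\{s,N^c\}$ (\*) |
| $2<\gamma<\gamma_*$ | $sd$ | more than $sd+\min\{s,N^c\}$ (\*) |
| $\gamma>\gamma_*$ | $sd$ | $sd$ |

Several tools are borrowed. The independence of unselected columns from the greedy path comes from [11], and the Brownian description of their scores comes from [12]. Gaussian conditioning is standard in the analysis of message passing [13]. The converse in (ii) uses a change of measure from channel coding [14]. The proof of (iii) combines conditioning as in [15] with the notion of coordinate degree [16].

Section II fixes notation. Section III gives the algorithm and its guarantee, Section IV studies optimality, and Section V concludes. The longer proofs are in the Appendices.

## II. Preliminaries

### A. Notations

The block of $A$ belonging to group $i$ is $A_i\in\mathbb R^{m\times d}$, and $x_i\in\mathbb R^d$ is the corresponding part of $x$. A set of groups may also be used as a subscript. The set of active groups of $x^\dagger$ is $S$, with $|S|=s\ge1$. For a set $T$ of groups, $P_T^\perp$ projects onto $\operatorname{range}(A_T)^\perp$, and $r_T=P_T^\perp b$. Norms are Euclidean or spectral.

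### B. The rate function

For $y\ge0$, define

$$I(y)=\tfrac12\big[y-d\ln(1+y/d)\big].$$

This function is convex and satisfies

$$I(0)=0,\qquad 0\le I'\le\tfrac12,\qquad I(d)=d/\gamma_*,\qquad I(y)\ge0.15\,y\ \text{ for }y\ge d.\tag{3}$$

We use the following standard facts.

(F1) For $0<t<1$, $\Pr(\chi_p^2\le(1-t)p)\le e^{-t^2p/4}$ and $\Pr(\chi^2_p\le tp)\le(et)^{p/2}$. Also $\Pr(\chi_p^2\ge2p)\le e^{-0.15p}$. A non-central chi-square variable stochastically dominates the central one.

(F2) A standard Brownian motion $\beta$ in $\mathbb R^d$ satisfies $\Pr(\sup_{u\le v}\|\beta(u)\|^2\ge v(d+y))\le e^{-I(y)}$. This is Doob's inequality applied to $e^{t\|\beta\|^2}$.

(F3) A standard Gaussian $p\times p'$ matrix has norm above $\sqrt p+\sqrt{p'}+t$ with probability at most $e^{-t^2/2}$.

(F4) Let $G$ have $p\ge p'$ independent $\mathcal N(0,\Sigma)$ rows in $\mathbb R^{p'}$, with $\Sigma\succ0$. For fixed $a\ne0$, the ratio $a^\top\Sigma^{-1}a/a^\top(G^\top G)^{-1}a$ has law $\chi^2_{p-p'+1}$ [17, Sec. 3.2].

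### C. Assumptions

(A1) The entries of $A$ are independent $\mathcal N(0,1)$, and $x^\dagger$ is fixed independently of $A$.

(A2) The data are $b=Ax^\dagger+\sigma A_0$, where $A_0\in\mathbb R^m$ is an independent standard Gaussian vector. Outside Theorem 1 and its proof, $\sigma=0$.

*Definition 1:* A decoder *recovers with probability $p$* at $(N,s,m)$ if, for every fixed $x^\dagger$ with $s$ active groups, it returns $x^\dagger$ from $(A,Ax^\dagger)$ with probability at least $p$.

## III. The Nested Homotopy

### A. Algorithm description

Set $w_i=0$ on $T$ and $w_i=1$ elsewhere. The least squares fit on $T$ minimizes (2) in $x$ exactly when $\lambda\ge\max_j\|A_j^\top r_T\|$. At this fit, the top-$s$ and best-$s$ scores of [1] both rank the penalized groups by $\|A_j^\top r_T\|$. We free the highest-ranked group and keep all groups freed earlier.

**Algorithm 1:** Nested homotopy

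1. Set $T=\emptyset$.
2. While $r_T\ne0$ and $(|T|+1)d\le m$, add to $T$ the group $j\notin T$ with the largest $\|A_j^\top r_T\|$. Break ties by index, and stop if no group remains.
3. Return the least squares fit on $T$.

This is GOMP [8], allowed to run for more than $s$ steps, so the contribution here is the analysis. The algorithm takes polynomially many arithmetic operations. It needs neither $s$ nor any tuning parameter.

### B. Recovery analysis

*Theorem 1:* For each $\epsilon\in(0,1]$ there are $c,C>0$ with the following property. Suppose that $m\ge sd$, $\nu:=m/s\ge C$, and $\sigma\le c\min_{i\in S}\|x_i^\dagger\|$. Suppose also that

$$I(\nu)\ge(1+\epsilon)\ln(N/h)\quad\text{for some }h\in[1,\ m-sd+1].\tag{4}$$

Then, with probability at least $1-e^{-c\nu}$, Algorithm 1 reaches a set $T\supseteq S$ with $|T\setminus S|\le he^{-c\nu}$. If $\sigma=0$, it then stops and returns $x^\dagger$.

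When (4) holds with $h=1$, the first $s$ selections are exactly the active groups, even with noise.

*Corollary 1:* Fix $\epsilon\in(0,1]$. Algorithm 1 recovers with probability $1-o(1)$ in each of the following cases.

(i) $N\to\infty$, $d\ge(1+\epsilon)\gamma_*\ln N$ and $m=sd$.

(ii) $d\to\infty$ and $m=sd+\lfloor Ne^{-d/7}\rfloor$.

(iii) $N/s\to\infty$ and $m\ge(1+\epsilon)s\max\{d,\rho\}$, where $I(\rho)=\ln(N/s)$.

*Proof:* In every case $\nu\to\infty$ and $I(\nu)\ge d/\gamma_*$. For (i), take $h=1$. For (ii), take $h=m-sd+1$ and use $\gamma_*<7$. For (iii), eventually $m-sd\ge s$, so we may take $h=s$, and convexity gives $I(\nu)\ge(1+\epsilon)I(\rho)$. ∎

In case (i), problem (1) has $\binom Ns$ global minimizers, all with zero residual. Solving it exactly would not identify the support. The path followed by the homotopy does.

### C. Origin of the constant

Let $m=sd$, and fix a set $T\subset S$ that misses $k$ active groups. The scores $\|A_i^\top r_T\|^2/\|r_T\|^2$ of these groups sum to a $\chi^2_{2kd-1}$ variable. The best of them is therefore at least about $2d$, *whatever $k$ is*. An inactive score is $\chi_d^2$, and it exceeds $2d$ with probability about $e^{-d/\gamma_*}$.

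The difficulty is that $T$ depends on $A$. A union bound over all $T$ loses the constant when $s$ is a power of $N$. Appendix A shows that the path forgets its past once the number of missing groups has fallen by a constant factor. Only $e^{O(k)}$ choices of the missing groups then have to be considered.

## IV. Optimality Analysis

### A. Reduction to fewer active groups

If $m<sd$, recovery is impossible, because Gaussian coefficients on a known support have a posterior without atoms. If $m>sd$, solving (1) succeeds almost surely, because $b\notin\operatorname{range}(A_V)$ for every other set $V$ of $s$ groups. For unrestricted decoders, the remaining case is $m=sd$.

Both lower bounds use the next lemma, which preserves the surplus $m-sd$.

*Lemma 1:* Let $m\ge sd$ and $1\le k\le s$, and suppose that a decoder recovers with probability $p$ at $(N,s,m)$. Then there is a randomized decoder at $(N-s+k,\ k,\ m-(s-k)d)$, with a scale parameter $\Lambda$, that recovers each fixed signal with probability at least $p-o(1)$ as $\Lambda\to\infty$. It makes one call to the given decoder and polynomially many other operations.

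### B. The information threshold

*Theorem 2:* Fix $\epsilon\in(0,1)$. Let $N\to\infty$, $1\le s\le N/2$ and $m=sd$.

(i) If $d\ge(2+\epsilon)\ln N$, some decoder recovers with probability $1-o(1)$.

(ii) If $d\le(2-\epsilon)\ln N$, no decoder recovers with probability bounded away from zero.

The decoder in (i) compares all pairs of supports, so it is not efficient.

### C. The computational threshold

Consider the following testing problem. Form $k$ disjoint sections of $\lfloor N/k\rfloor$ groups each.

- Under $\mathbb P$, one uniformly chosen group in each section receives a uniformly random unit vector, all independently, and $b=Ax$.
- Under $\mathbb Q$, the vector $b\sim\mathcal N(0,k\,\mathrm{Id}_m)$ is independent of $A$.

If $m>kd$, then under $\mathbb Q$ there is almost surely no solution with $k$ active groups. A successful decoder therefore distinguishes $\mathbb P$ from $\mathbb Q$.

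*Definition 2:* A statistic $g\in L^2(\mathbb P)$ has *group degree* at most $D$ if it is a sum of $L^2(\mathbb Q)$ functions, each depending on $b$ and on at most $D$ blocks of $A$.

This class contains every polynomial of degree $D$ in $(A,b)$.

*Theorem 3:* For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $N\to\infty$, $k\le N^c$, $m\ge kd$ and $I(m/k)\le(1-\epsilon)\ln N$. Then, uniformly over statistics $g$ of group degree at most $ck$,

$$|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le o(1)\Big(\sqrt{\operatorname{Var}_{\mathbb P}g}+\sqrt{\operatorname{Var}_{\mathbb Q}g}\Big).\tag{5}$$

Theorem 3 is unconditional. To pass to all efficient algorithms we need an instance of the low-degree conjecture; see [18, Sec. 1.4].

*Hypothesis 1:* In the above problem, let $d\to\infty$. If (5) holds up to a group degree $D$ with $D/\ln N\to\infty$, then no polynomial-time test has vanishing error.

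This hypothesis is unproved. Lattice methods defeat such predictions for noiseless problems with discrete coefficients [19]. We therefore state it only for coefficients that range over spheres of growing dimension.

*Corollary 2:* Assume Hypothesis 1 and fix $\epsilon\in(0,1)$. Let $N,d\to\infty$ and $\ln N\ll s\le N/2$. There is $c>0$ such that no polynomial-time decoder recovers with probability $1-o(1)$ in either of the following cases.

(i) $d\le(1-\epsilon)\gamma_*\ln N$ and $m\le sd+\min\{s,N^c\}$.

(ii) $s=N^{o(1)}$ and $m\le(1-\epsilon)s\max\{d,\rho\}$, with $\rho$ as in Corollary 1.

*Proof:* A decoder can ignore extra rows. For (i), put $k=\lceil\min\{s,N^c\}\rceil$ and raise $m$ to $sd+k$. Lemma 1 gives a decoder with at least $N/2$ groups, $k$ active groups and $k(d+1)$ measurements. By (3), $I(d+1)\le(1-\epsilon)\ln N+\frac12$. Thus Theorem 3 applies with $\epsilon/2$ when $c$ is small.

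For (ii), we may assume $m\ge sd$, so that $m\le(1-\epsilon)s\rho$. Add one row and apply Theorem 3 with $k=s$ and $\epsilon/2$. ∎

## V. Conclusions

For Gaussian measurements, identifying the active groups costs no extra measurement once the groups have logarithmic size. The threshold is $2\ln N$ for arbitrary decoders. A nested homotopy succeeds above $\gamma_*\ln N$, and low-degree statistics fail below that value.

The guarantees are for each fixed signal, and the constants $c,C$ are not optimized. They say nothing about groups of size four, for which the exchange steps of [1] outperform GOMP in experiments. When $s$ is a fixed power of $N$, the lower bound locates the point where the surplus vanishes, but it does not match (4) below that point. Closing this gap is left open.

## Appendix A: Proof of Theorem 1

Write $x=x^\dagger$. We regard the noise as a group 0 that is never selected, with the single column $A_0$ and coefficient $x_0=\sigma$. We may assume $h\le N$. Put

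$$\kappa=\epsilon/100,\qquad\eta=\kappa/10,\qquad q=\lfloor he^{-\kappa\nu}\rfloor,\qquad\zeta=\nu e^{-\kappa\nu},\qquad m_k=m-(s-k)d.$$

Throughout, $\nu$ is sufficiently large and $c$ is sufficiently small in terms of $\epsilon$. In particular, $\zeta$ is as small as we need.

For $1\le k\le s$, the ratio $m_k/k$ is non-increasing, and $m_k\ge\max\{k\nu,h\}$. By (3) and (4), $\ln(N/h)\le\nu/2$. Hence

$$\binom sk\le\Big(\frac Nh\Big)^k\Big(\frac{eh}k\Big)^k\le e^{k\nu/2+h}\le e^{3m_k/2},\qquad\sum_{i\le q}\binom Ni\le e^{\zeta h}.\tag{6}$$

The second bound follows from $\sum_{i\le y}\binom Ni\le(eN/y)^y$ with $y=he^{-\kappa\nu}$.

Call a set $T$ *live* if $D=S\setminus T$ is non-empty and $|T\setminus S|\le q$. For such a set, write

$$k=|D|,\qquad\bar D=D\cup\{0\},\qquad e_T=\|x_{\bar D}\|^2,\qquad z_i(T)=A_i^\top r_T/\|r_T\|.$$

We call $\|z_i(T)\|^2$ the *score* of group $i$. Since $qd\le\zeta h<m-sd+1$, the residual dimension $M=m-|T|d$ satisfies $\max\{kd,(1-\zeta)m_k\}\le M\le m_k$. Since $r_T=P_T^\perp A_{\bar D}x_{\bar D}$, we have

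$$\|r_T\|=\langle z_{\bar D}(T),x_{\bar D}\rangle.\tag{7}$$

We first prove five lemmas.

*Lemma 2:* There is an absolute constant $B\ge1$ such that, with probability at least $1-4e^{-\nu}$, every live $T$ and every set $F$ of at most $q$ groups satisfy

$$\|r_T\|^2\ge m_ke_T/B,\qquad\|P_T^\perp A_{\bar D\cup F}\|^2\le Bm_k.\tag{8}$$

*Proof:* Fix $T$ and $F$. Then $\|r_T\|^2/e_T\sim\chi^2_M$. In a basis of $\operatorname{range}(A_T)^\perp$, the non-zero columns of the matrix in (8) form a standard Gaussian matrix with $M$ rows and at most $2m_k$ columns. By (F1) and (F3), (8) fails with probability at most $2e^{-3m_k}$ when $B$ is large. By (6), there are at most $e^{2m_k}$ pairs $(T,F)$ for each $k$. Sum over $k$, using $m_k\ge k\nu$. ∎

Let $\mathcal E$ be the event of Lemma 2. On $\mathcal E$ we also have $\|z_{\bar D\cup F}(T)\|^2\le Bm_k$ and $\|r_T\|^2\le Bm_ke_T$.

*Lemma 3:* There is an absolute integer $L\ge2$ such that the following holds on $\mathcal E$. Suppose that the algorithm visits live sets $T\subset T'$ missing $K$ and $k\le K/L$ active groups, respectively. Then $e_{T'}\le(1-\frac1{16B^2})e_T$.

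*Proof:* Suppose not, and put $D'=S\setminus T'$. Let $U$ be a set visited between $T$ and $T'$, missing $j$ active groups. The coefficients outside $U\cup D'$ have squared norm $e_U-e_{T'}+\sigma^2\le e_U/(8B^2)$. By (8), they contribute at most $\|r_U\|/2$ to (7). Therefore

$$\|z_{D'}(U)\|^2\ge\frac{\|r_U\|^2}{4e_U}\ge\frac{m_j}{4B}.$$

The group $i$ selected at $U$ thus has score at least $m_j/(4Bk)$. If $i$ is active, its selection removes at least the fraction

$$\frac{\|z_i(U)\|^2}{\|P_U^\perp A_i\|^2}\ge\frac1{4B^2k}\ge\frac L{4B^2K}$$

of the squared residual. Other selections do not increase the residual.

Let $V$ be the first visited set missing $\lfloor K/2\rfloor\ge K/3$ active groups. At least $K/2$ active groups are selected between $T$ and $V$, so

$$\|r_V\|^2\le e^{-L/(8B^2)}Bm_Ke_T.$$

However, $e_V\ge e_{T'}\ge e_T/2$, so (8) gives $\|r_V\|^2\ge m_Ke_T/(6B)$. This is a contradiction for large $L$. ∎

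For a live set $T$, let $\Pi$ be the projection of $\mathbb R^{kd}$ onto $x_D^\perp$, and put

$$Z(T)=\|r_T\|^2/e_T+\|\Pi z_D(T)\|^2.$$

Call $T$ *weak* if $Z(T)<(1-7\eta)(m_k+kd)$. Let $\mathcal F_T$ be generated by $A_T$, $b$, and the projections of all columns onto $W=\operatorname{range}(A_T)+\mathbb Rb$.

*Lemma 4:* Fix a live set $T'$, and let $D,k,M,\Pi$ refer to it.

(i) $T'$ is weak with probability at most $2e^{-\eta^2m_k/8}$.

(ii) Fix $T\subsetneq T'$, and put $J=T'\setminus T$, $z=z(T)$ and $R=\|r_T\|^2/e_{T'}$. The same bound holds conditionally on $\mathcal F_T$, on the $\mathcal F_T$-measurable event

$$\max\{m_k,\ \|z_{J\cup\bar D}\|^2\}\le\eta^2R.\tag{9}$$

*Proof:* (i) The matrix $A_D\Pi$ is independent of $(A_{T'},b)$. Hence $Z(T')\sim\chi_p^2$, where $p=M+kd-1\ge(1-\eta)(m_k+kd)$. Apply (F1).

(ii) Let $\hat x=x_{T^c}/\sqrt{e_T}$, where $T^c$ includes group 0. The pair $(A_T,b)$ carries the same information as $(A_T,A_{T^c}\hat x)$, and it is independent of $A_{T^c}(\mathrm{Id}-\hat x\hat x^\top)$. Moreover, $A_{T^c}\hat x\in W$. Let $G$ express the projection of $A_{T^c}$ onto $W^\perp$ in an orthonormal basis. Given $\mathcal F_T$, it follows that $G$ has $M+|J|d-1$ independent rows with law $\mathcal N(0,\mathrm{Id}-\hat x\hat x^\top)$.

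Use $r_T/\|r_T\|$ together with this basis as coordinates on $\operatorname{range}(A_T)^\perp$. Then $P_T^\perp A_J$ has first row $z_J^\top$ and remaining rows $G_J$. The direction of $r_{T'}$ is the unit vector orthogonal to these columns with the largest first coordinate, namely

$$\frac{(1,\omega)}{\sqrt{1+\|\omega\|^2}},\qquad\omega=-G_J(G_J^\top G_J)^{-1}z_J.$$

Consequently,

$$\|r_{T'}\|^2=\frac{\|r_T\|^2}{1+\|\omega\|^2},\qquad\Pi z_D(T')=\frac{\Pi z_D+\Pi G_D^\top\omega}{\sqrt{1+\|\omega\|^2}}.$$

The row covariance of $G_J$ has inverse $\mathrm{Id}+x_Jx_J^\top/e_{T'}$. By (F4), $\|\omega\|^2=H/X$, where $X\sim\chi_M^2$ and

$$H=\|z_J\|^2+\langle z_J,x_J\rangle^2/e_{T'}.$$

The matrix $G_D\Pi$ is independent of $G_J$ and has row covariance $\Pi$. By (F1), $Z(T')$ therefore stochastically dominates

$$\frac{RX+HY}{X+H},\qquad Y\sim\chi^2_{kd-1}\text{ independent of }X.\tag{10}$$

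By (7) and (9), $\langle z_J,x_J\rangle$ differs from $\|r_T\|$ by at most $\eta\|r_T\|$. Thus $(1-\eta)^2\le H/R\le(1+\eta)^2+\eta^2$. If $X\le2m_k$, then $X\le2\eta^2R$, and (10) is at least $(1-5\eta)(X+Y)$. Finally, (F1) bounds each of $\Pr(X>2m_k)$ and $\Pr(X+Y<(1-\eta)p)$ by $e^{-\eta^2m_k/8}$. ∎

Write $\Theta(T)=\max_{i\in D}\|z_i(T)\|^2$. Call a live set *regular* if

$$\|r_T\|^2\ge m_ke_T/B,\qquad\|z_{\bar D}(T)\|^2\le Bm_k,\qquad\Theta(T)\ge(1-\kappa)(d+m_k/k).$$

Regularity depends only on $A_0$ and $A_{S\cup T}$.

*Lemma 5:* With probability at least $1-8e^{-\eta^2\nu/16}$, every live set visited by the algorithm is regular.

*Proof:* Choose an integer $\ell\ge1$, depending only on $\epsilon$, such that $B^2(1-\frac1{16B^2})^\ell\le\eta^2$. Fix $k$ and put $K=L^\ell k$. We bound the probability that $\mathcal E$ holds and the algorithm visits a weak live set $T'$ missing $k$ active groups.

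If $K>s$, there are at most $(eL^\ell)^ke^{\zeta h}$ candidates for $T'$, and Lemma 4(i) applies to each.

If $K\le s$, let $\mathcal V_T$ be the event that $T$ is the first visited set missing $K$ active groups. These events are disjoint. Each $\mathcal V_T$ belongs to $\mathcal F_T$, because every residual used before reaching $T$ is a function of $(A_T,b)$ and lies in $W$. Suppose that $\mathcal E\cap\mathcal V_T$ holds and that $T'$ is visited. Then $\ell$ applications of Lemma 3, together with (8), give

$$R\ge\frac{m_Ke_T}{Be_{T'}}\ge\frac{Bm_K}{\eta^2}.$$

By (8), this implies (9). For each $T$ there are at most $\binom Kke^{\zeta h}\le(eL^\ell)^ke^{\zeta h}$ candidates for $T'$. Apply Lemma 4(ii) to each, multiply by $\Pr(\mathcal V_T)$, and sum over $T$.

In both cases the probability is at most

$$2(eL^\ell)^ke^{\zeta h-\eta^2m_k/8}\le2e^{-\eta^2k\nu/16}.$$

Summing over $k$ and adding $\Pr(\mathcal E^c)$ gives the stated bound.

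It remains to check that, on $\mathcal E$, a live set that is not weak is regular. By (7) and (8),

$$\langle z_D,x_D\rangle\ge\|r_T\|-\sigma\sqrt{Bm_k}\ge(1-cB)\|r_T\|.$$

If $cB\le\eta$, then $\|z_D\|^2\ge(1-\eta)^2Z(T)\ge(1-\kappa)(m_k+kd)$. Divide by $k$. ∎

*Lemma 6:* Fix $A$, $A_0$ and a chain $T_0\subset T_1\subset\cdots$ of regular sets, with residuals $r_t$. For a fresh standard Gaussian $m\times d$ matrix $A'$,

$$\Pr\big(\|A'^\top r_t\|^2\ge\Theta(T_t)\|r_t\|^2\text{ for some }t\big)\le e^{-I(\nu)+3\kappa\nu}.$$

*Proof:* Every $\Theta(T_t)$ is at least $\theta=(1-\kappa)(d+\nu)$. Fix $y\ge\theta$ and consider the indices with $y\le\Theta(T_t)\le2y$. At such an index, $h\le m_k\le4yk$, so $k\ge h/(4y)$.

Let $t$ be such an index, and suppose that a later set $T_{t'}$ misses $k'\ge k(1-\frac1{8By})$ active groups. The active groups selected in between contribute at most $\sqrt{ke_{T_t}/(4B)}\le\|r_t\|/2$ to (7). Hence $Bm_ke_{T_{t'}}\ge\|r_t\|^2/4$. Since $m_{k'}\ge m_k/2$, regularity gives

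$$\|r_{t'}\|^2\ge\|r_t\|^2/(8B^2).$$

The indices under consideration therefore split into at most $1+8By\ln(4ys/h)=O(y^2)$ runs, in each of which $\|r_t\|^2$ varies by a factor of at most $8B^2$. Their squared residuals are thus covered by $O(y^2/\kappa)$ intervals of the form $[e^{-\kappa}v,v]$.

Since $\langle r_t,r_{t'}\rangle=\min\{\|r_t\|^2,\|r_{t'}\|^2\}$, the vectors $A'^\top r_t$ have the law of a Brownian motion observed at the times $\|r_t\|^2$. By (F2), each interval contributes probability at most $\exp(-I(e^{-\kappa}y-d))$.

Now take $y=2^l\theta$ for $l=0,1,\dots$. Since $d\le\nu$, we have $e^{-\kappa}y-d\ge2^l(1-4\kappa)\nu$. By convexity and (3), the total probability is at most

$$\sum_{l\ge0}O(4^l\nu^2/\kappa)\,e^{-2^l(I(\nu)-2\kappa\nu)}\le e^{-I(\nu)+3\kappa\nu}.\qquad∎$$

We now prove Theorem 1.

*Proof:* Fix $j\notin S$. Run the algorithm without group $j$, and cut its chain just before the first set that is not regular. This chain is independent of $A_j$.

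Suppose that the full run selects $j$ while all sets visited so far are regular. The two runs agree until then, and the score of $j$ is at least $\Theta$. By Lemma 6, this has probability at most $e^{-I(\nu)+3\kappa\nu}$.

By (3) and (4), $\ln(N/h)\le I(\nu)-7\kappa\nu$. Markov's inequality shows that $q+1$ such selections occur with probability at most

$$\frac{Ne^{-I(\nu)+3\kappa\nu}}{he^{-\kappa\nu}}\le e^{-3\kappa\nu}.$$

Exclude this event and the failure event of Lemma 5. The algorithm starts at a live set. It cannot stop at a live set, since there $r_T\ne0$ and $M\ge d$. It cannot leave the live sets by selecting a $(q+1)$-st inactive group. Hence it reaches $T\supseteq S$ with $|T\setminus S|\le q$.

Since $|T|d\le m$, the matrix $A_T$ almost surely has full column rank. If $\sigma=0$, the fit on $T$ is therefore $x^\dagger$. ∎

## Appendix B: Proof of Lemma 1

Let $(A',b'=A'x')$ be the smaller instance. Draw a standard Gaussian $m\times(s-k)d$ matrix $\Gamma$. Let $U_1$ and $U_2$ be orthonormal bases of its range and of the orthogonal complement. Draw an independent standard Gaussian matrix $G$ and an independent vector $u\sim\mathcal N(0,\Lambda^2\mathrm{Id})$. Set

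$$A=[\,\Gamma,\ \ U_1G+U_2A'\,],\qquad b=\Gamma u+U_2b'.$$

Then $A$ is standard Gaussian, and $b=A(u-\Gamma^+U_1Gx',\ x')$, where $\Gamma^+$ is the pseudoinverse. The shift $\Gamma^+U_1Gx'$ does not depend on $u$ or $\Lambda$. So, as $\Lambda\to\infty$, the joint law of $A$ and the signal is within $o(1)$ in total variation of the law in which the signal is $(u,x')$, independent of $A$. Run the given decoder and discard the first $s-k$ groups. ∎

## Appendix C: Proof of Theorem 2

We first prove a moment bound.

*Lemma 7:* Let $d\ge8$, let $a\in\mathbb R^d$ be a unit vector, and let $\xi\sim\mathcal N(a,v\,\mathrm{Id})$. Then $\mathbb E\|\xi\|^{-d/2}\le(1+vd/4)^{-d/4}$.

*Proof:* We have

$$\|\xi\|^{-d/2}=\frac1{\Gamma(d/4)}\int_0^\infty t^{d/4-1}e^{-t\|\xi\|^2}dt,\qquad\mathbb Ee^{-t\|\xi\|^2}=(1+2tv)^{-d/2}e^{-t/(1+2tv)}.$$

The substitution $u=t/(1+2tv)$ gives

$$\mathbb E\|\xi\|^{-d/2}=\frac1{\Gamma(d/4)}\int_0^{1/(2v)}u^{d/4-1}e^{-u}(1-2uv)^{d/4-1}du.$$

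Now use $(1-2uv)^{d/4-1}\le e^{-uvd/4}$. ∎

*Proof of (i):* For each set $V$ of $s$ groups, let $x(V)=A_V^{-1}b$. For $U\ne V$, put $k=|U\setminus V|$ and

$$\Xi(U,V)=\sum_{i\in U\cap V}\ln\frac{\|x_i(V)\|}{\|x_i(U)\|}.$$

Say that $U$ *beats* $V$ if either $\Xi(U,V)>4k$, or else $|\Xi(U,V)|\le4k$ and $\|x_{U\setminus V}(U)\|<\|x_{V\setminus U}(V)\|$. Two sets cannot beat each other. The decoder returns $x(U)$ if $U$ beats every other set. We show that $S$ does so with high probability.

Fix $V\ne S$. Put $D=S\setminus V$, $k=|D|$, $a=\|x_D^\dagger\|$ and

$$w(D)=\frac12\sum_{i\in S\setminus D}\ln\Big(1+\frac{a^2}{16k\|x_i^\dagger\|^2}\Big).$$

*Step 1: the common groups.* The vector $x(V)$ equals $x^\dagger_{S\cap V}$, padded with zeros, plus $A_V^{-1}A_Dx_D^\dagger$. The kernel of the Gaussian matrix $[A_V,\ A_Dx^\dagger_D/a]$ is a uniformly random line. So this perturbation has the law of $a\xi/|\xi_0|$, where $(\xi,\xi_0)$ is standard Gaussian in $\mathbb R^{m+1}$.

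We have $\xi_0^2\le4kd$ except with probability $e^{-2kd}$. Given such a value of $\xi_0$, Lemma 7 yields $\mathbb Ee^{-d\,\Xi(S,V)/2}\le e^{-dw(D)/2}$. Markov's inequality then gives

$$\Pr\big(\Xi(S,V)<w(D)-4k\big)\le2e^{-2kd}.$$

For each $k$ there are at most $N^{2k}\le e^{kd}$ sets $V$. Hence, with probability $1-o(1)$, every $V$ satisfies $\Xi(S,V)\ge w(D)-4k\ge-4k$. In particular, $S$ beats $V$ whenever $w(D)>8k$.

*Step 2: counting the remaining sets.* Suppose $w(D)\le8k$, and call $i\in S$ *small* if $\|x_i^\dagger\|^2\le da^2/k$. Each small group outside $D$ contributes at least $1/(34d)$ to $w(D)$. So there are at most $300dk$ small groups, and they lie among the first $300dk$ groups in a fixed ordering of $S$ by norm. At most $k/d$ groups of $D$ are not small. The number of such sets $D$ is therefore at most

$$(300ed)^k(N+1)^{k/d}\le(C_0d)^k,$$

where $C_0$ is an absolute constant.

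*Step 3: the exchanged groups.* Let $r=P^\perp_{S\cap V}b$, which lies in a space of dimension $kd$. The variable $X=\|r\|^2/a^2$ is $\chi^2_{kd}$ and depends only on $D$. The projected matrix $A_{V\setminus S}$ is square, Gaussian and independent of $r$. By (F4), $Y=\|r\|^2/\|x_{V\setminus S}(V)\|^2$ is $\chi_1^2$.

Take $\kappa=\epsilon/(4+2\epsilon)$. The probability that $Y<(1-\kappa)kd<X$ fails for some $V$ with $w(D)\le8k$ is at most

$$\sum_{k\ge1}(C_0d)^k\Big(e^{-\kappa^2kd/4}+N^ke^{-(1-\kappa)kd/2}\Big)=o(1),$$

because $Ne^{-(1-\kappa)d/2}\le e^{-\kappa d/2}$. The inequality $Y<X$ means that $a<\|x_{V\setminus S}(V)\|$. Thus $S$ beats these sets as well. ∎

*Proof of (ii):* By Lemma 1 and dominated convergence, it suffices to bound the average success probability for one active group, $m=d$ and $N'\ge N/2$ groups. Choose the active group $j$ uniformly, and give it a standard Gaussian coefficient vector $u$.

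Compare this model with the one in which $b\sim\mathcal N(0,d\,\mathrm{Id})$ is independent of $(A,j)$. The log-likelihood ratio of $(A,j,b)$ is

$$\Upsilon=\frac d2\ln d-\ln|\det A_j|+\frac{\|b\|^2}{2d}-\frac{\|u\|^2}2,\qquad u=A_j^{-1}b.$$

In the first model, $\|b\|^2/\|u\|^2\sim\chi_d^2$, so the last two terms sum to $O_P(\sqrt d)$. Also, $(\det A_j)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_d^2$, and $\mathbb E|\ln(\chi_i^2/i)|=O(i^{-1/2})$. Since $d!\ge(d/e)^d$, we obtain $\Upsilon\le d/2+O_P(\sqrt d)$, uniformly in $d$.

In the second model, every decoder finds $j$ with probability at most $1/N'$. With $\tau=(1-\epsilon/4)\ln N$, its success probability in the first model is therefore at most

$$\Pr(\Upsilon>\tau)+e^\tau/N'=o(1).\qquad∎$$

## Appendix D: Proof of Theorem 3

Put $\nu=m/k$ and $\kappa=\epsilon/100$. Adding rows only enlarges the class of statistics, so we may assume $I(\nu)\ge(1-\epsilon)\ln N-1$. By (3), for large $N$,

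$$(1-\epsilon)\ln N\le\nu\le7\ln N.$$

Under $\mathbb P$, let $A_{(l)}$ and $u_l$ be the active block and its coefficient vector in section $l$. The vectors $v_l=A_{(l)}u_l$ are independent standard Gaussians, and their sum is $b$. Let $\phi_t$ be the density of $\mathcal N(0,t\,\mathrm{Id}_m)$. Define $\varphi\in(0,\pi/2)$ by $\sin^2\varphi=(d+\kappa\nu)/(d+\nu)$.

*Step 1: a typical event.* Let $\mathcal A$ be the event on which both of the following hold.

(a) For every $l$, the angle between $u_l$ and $A_{(l)}^\top b$ is at most $\varphi$.

(b) For every set $U$ of $j$ sections with $1\le j\le\kappa k$,

$$\phi_{k-j}\Big(b-\sum_{l\in U}v_l\Big)\Big/\phi_k(b)\le e^{j(1/2+2\kappa)\nu}.$$

For (a), put $\hat b=b/\|b\|$. Then $A_{(l)}^\top\hat b=\langle v_l,\hat b\rangle u_l+\xi$, where $\xi$ is standard Gaussian in $u_l^\perp$. Given $b$, the variable $\langle v_l,\hat b\rangle$ is normal with mean $\|b\|/k$ and variance at most 1. Moreover, $\|b\|^2/k\sim\chi_m^2$ and $d\le\nu$. Hence

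$$\langle v_l,\hat b\rangle\ge\sqrt{(1-\kappa)\nu}\qquad\text{and}\qquad\|\xi\|^2\le d+\kappa\nu,$$

except with probability $3e^{-c_1\nu}$, where $c_1>0$ depends only on $\epsilon$. These two bounds imply (a) for section $l$.

For (b), the logarithm of the ratio is

$$\frac m2\ln\frac k{k-j}+\frac12\Big(\frac{\|b\|^2}k-\frac{\|b-\sum_{l\in U}v_l\|^2}{k-j}\Big).$$

The first term is at most $j(\frac12+\kappa)\nu$. The second has the law of $\sqrt{j/k}\,\langle\xi',\xi''\rangle$ for independent standard Gaussians $\xi',\xi''\in\mathbb R^m$. Its moment generating function at $\kappa$ is $(1-\kappa^2j/k)^{-m/2}\le e^{0.6\kappa^2j\nu}$. It therefore exceeds $\kappa j\nu$ with probability at most $e^{-0.4\kappa^2j\nu}$.

There are $k$ sections and at most $k^j$ sets $U$ of size $j$. Since $k\le N^c$, a union bound gives $\mathbb P(\mathcal A^c)=o(1)$ for sufficiently small $c\le\kappa$.

*Step 2: marginal densities.* Fix the active groups and a set $U$ of $j$ sections, with $1\le j\le\kappa k$. The ratio in (b) is the density of $\big((u_l,A_{(l)})_{l\in U},\,b\big)$ with respect to the product of the marginal laws.

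A spherical cap of angle $\varphi$ has measure at most $\sin^{d-1}\varphi$. Since $\sin^2\varphi\ge\kappa$,

$$\sin^{d-1}\varphi\le\kappa^{-1/2}e^{\kappa\nu/2}(1+\nu/d)^{-d/2}.$$

Restrict $\mathbb P$ to $\mathcal A$ and integrate out the vectors $u_l$. The resulting sub-probability law of $\big((A_{(l)})_{l\in U},b\big)$ has a density $\psi_U$ with respect to its law under $\mathbb Q$. By (a) and (b),

$$\psi_U\le e^{j\tau},\qquad\mathbb E_{\mathbb Q}\psi_U^2\le e^{j\tau},\qquad\tau=I(\nu)+3\kappa\nu\le(1-\epsilon/2)\ln N.$$

*Step 3: orthogonal decomposition.* We may assume $\mathbb E_{\mathbb Q}g=0$. Under $\mathbb Q$ and given $b$, the blocks are independent. The Efron–Stein decomposition gives $g=\sum_{|V|\le ck}g_V(b,A_V)$, where the terms are $\mathbb Q$-orthogonal and $g_V$ has mean zero in each of its blocks. This identity also holds $\mathbb P$-almost surely. Indeed, it is obtained term by term, and the joint law of $b$ and fewer than $k$ blocks under $\mathbb P$ is absolutely continuous with respect to that under $\mathbb Q$.

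Given the active groups, every inactive block is independent of all other variables and of $\mathcal A$. So $g_V$ contributes to $\mathbb E_{\mathbb P}[g1_{\mathcal A}]$ only when every group in $V$ is active. Put $n_0=\lfloor N/k\rfloor$. Among the sets of size $j$, exactly $\binom kjn_0^j$ can be entirely active, each with probability $n_0^{-j}$. The Cauchy–Schwarz inequality and Step 2 give

$$\Big|\sum_{V\ne\emptyset}\mathbb E_{\mathbb P}[g_V1_{\mathcal A}]\Big|^2\le\operatorname{Var}_{\mathbb Q}(g)\sum_{j\ge1}\Big(\frac{ke^\tau}{n_0}\Big)^j=o(1)\operatorname{Var}_{\mathbb Q}(g),$$

because $ke^\tau/n_0\le2N^{2c-\epsilon/2}$.

The vector $b$ has the same law in both models, so $\mathbb E_{\mathbb P}g_\emptyset=0$. Hence

$$|\mathbb E_{\mathbb P}[g_\emptyset1_{\mathcal A}]|^2\le\mathbb P(\mathcal A^c)\operatorname{Var}_{\mathbb Q}(g).$$

Finally,

$$|\mathbb E_{\mathbb P}[g1_{\mathcal A^c}]|\le\sqrt{\mathbb P(\mathcal A^c)}\,\Big(\sqrt{\operatorname{Var}_{\mathbb P}g}+|\mathbb E_{\mathbb P}g|\Big).$$

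Combining these three bounds and moving the last term to the left proves (5). ∎
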